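\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\derived}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\imp}{\rightsquigarrow}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lift}[1]{\langle #1\rangle}
\newcommand{\topic}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Certificates of polynomial length for mixed-integer programming
  with unrestricted coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Certificates of polynomial length with unrestricted coefficients}
\institute{}
\maketitle

\begin{abstract}
  We study how many steps are needed in the proof system of van Doornmalen,
  Eifler, Gleixner, and Hojny (2023) for mixed-integer programming (MIP).
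  We show that every rational MIP that is infeasible or has a finite optimum
  admits a certificate of polynomial length. Here all subproofs are written out
  as linear combinations and split disjunctions, and each number counts as one
  symbol. The numbers may have exponentially many bits, so this is not a bound
  on verification time. For binary programs, the length is polynomial in the
  number of rows and columns alone, and unsatisfiable CNF formulas can be
  refuted in polynomial length without any new variable. In contrast, the
  underlying binary system of Bogaerts, Gocht, McCreesh, and Nordstr\"om has no
  polynomial length bound unless $\NP=\coNP$. It follows that every
  superpolynomial lower bound for the MIP system must charge for the size of
  coefficients and, unless $\NP=\coNP$, that the coefficient reduction theorems
  for cutting planes and branch-and-bound do not extend to it.
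\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider mixed-integer programs (MIPs)
\[
  \min\{c^Tx : Ax\le b,\ x\in\Z^p\times\R^{n-p}\} \tag{P}
\]
with rational data of encoding length~$L$, and ask how many inference steps it
takes to prove that (P) is infeasible or that a given solution is optimal. The
answer depends on the rules. The VIPR format~\cite{vipr} offers linear
combinations, rounding, and branching. Van Doornmalen, Eifler, Gleixner, and
Hojny~\cite{degh} added redundance- and dominance-based strengthening in order to
cover symmetry handling and presolving. Their system carries the one of Bogaerts,
Gocht, McCreesh, and Nordstr\"om~\cite{bgmn} over from binary to general integer
and continuous variables.

In integer programming, proofs are usually measured by their \emph{length}, such
as the number of cuts or nodes, whatever the size of the coefficients. Cook,
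Coullard, and Tur\'an~\cite{cct} showed that $n^{O(n)}$ cuts refute every
integer-free rational polytope. Lower bounds of the form $2^{L^{\Omega(1)}}$ that
hold for arbitrary coefficients are known for cutting planes~\cite{pudlak}, for
branch-and-bound with general disjunctions~\cite{gp}, and for dag-like resolution
over inequalities in unbounded variables~\cite{hs}. For cutting planes, nothing
is lost by ignoring the coefficients, since every proof can be rewritten with bit
size polynomial in its length and~$L$~\cite{cct}. Dadush and Tiwari~\cite{dt}
proved the same for branch-and-bound, answering a question of Beame et
al.~\cite{sp}. For dominance-based strengthening, the closest result is due to
Ko{\l}odziejczyk and Thapen~\cite{kt} and concerns bit size: with linear orders,
the binary system is equivalent to the quantified propositional calculus~$G_1$.

We prove that the system of~\cite{degh} is \emph{polynomially bounded in length}.
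Whenever (P) is infeasible or has a finite optimum, it has a certificate of
length polynomial in~$L$, counting all subproofs and treating each number as one
symbol. These numbers can have exponentially many bits. Unless $\NP=\coNP$, they
cannot be shortened to polynomial size, so the theorems of~\cite{cct,dt} have no
counterpart for this system. Long numbers alone do not explain the result. They
do not help cutting planes, and we show that a polynomial length bound for the
binary system of~\cite{bgmn}, with arbitrary coefficients, orders, and new
variables, would imply $\NP=\coNP$. Thus, if $\NP\ne\coNP$, general integer
variables shorten certificates superpolynomially even for binary inputs.

For CNF formulas, our bound holds without the dimension extension rule. In
clausal redundancy systems with deletion, it is open whether new variables can be
avoided at polynomial cost~\cite{bt,chi}. We borrow from that work the idea of
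clearing input variables for reuse.

The construction starts from a classical device: unit-cost multiplication and
rounding can pack an exponential computation into the digits of one
number~\cite{schoenhage,shamir,bms}. For example, for nonnegative integers
$a_1,\dots,a_n,\beta$ and an integer $B>2^n$, the equation $a^Tx=\beta$ has no
binary solution if and only if the fractional part of
$B^{-\beta-1}\prod_i(1+B^{a_i})$ is less than $1/B$. A verifier, however, accepts
only its fixed rules. It has to be convinced by linear inequalities that this
number says something about~$x$, and in particular that no carry occurs in a sum
of exponentially many terms. We let a few integer variables describe a place
where a fractional part is not what it should be. An affine witness moves every
such defect one step further, and at the last step no defect exists. Using the
dominance rule to carry out a local search in this way follows~\cite{kt}.

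Sec.~\ref{sec:format} fixes the certificate format and states the results.
Sec.~\ref{sec:descent} contains the descent argument. In Sec.~\ref{sec:mip}, we
apply it to CNF formulas and MIPs and compare with the binary system.
Sec.~\ref{sec:outlook} lists open questions.

\section{Steps, Certificates, and Length}
\label{sec:format}

A configuration of~\cite{degh} consists of core constraints~$\core$, derived
constraints~$\derived$, an objective~$g$, an objective bound~$z$, a branching
tree, and a tolerance~$\epsilon$. Initially, $\core$ holds the constraints
of~(P), $\derived=\emptyset$, $g(x)=c^Tx$, and $z=\infty$. We always keep
$\epsilon=1$ and a tree with a single node. Solutions are then compared
lexicographically along one list~$\sigma$ of variables, which is initially empty.
Deriving the inequality $0\ge1$, denoted by~$\bot$, proves that $z$ is the
optimal value, or that (P) is infeasible if $z=\infty$.

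The abstract rules of~\cite{degh} admit any true implication as a single step.
To make counting meaningful, we use a concrete format along the lines of
\cite[Sec.~4.3]{degh}. A constraint is an integrality restriction $x_i\in\Z$ or
an implication $[\A\imp H]$, where $H$ and the finitely many assumptions in~$\A$
are weak linear inequalities with rational coefficients. We write $H$ for
$[\emptyset\imp H]$, and an equation stands for two inequalities. An
\emph{integer form} is an affine function of integer variables with integer
coefficients and integer constant term.

\begin{definition}
  \label{def:elementary}
  An \emph{elementary derivation} consists of the following steps:
  \begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*]
  \item \emph{Assumption.} Derive $[\{H\}\imp H]$.
  \item \emph{Aggregation.} From constraints $[\A_i\imp f_i\ge0]$, derive
    $[\A\imp f\ge0]$ with $\A\supseteq\bigcup_i\A_i$, stating multipliers
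    $\lambda_i\ge0$ for which $f-\sum_i\lambda_if_i$ is a nonnegative constant or
    $\sum_i\lambda_if_i$ is a negative constant.
  \item \emph{Split.} For an integer form~$f$, derive $[\A\imp H]$ from
    $[\A\cup\{f\le0\}\imp H]$ and $[\A\cup\{f\ge1\}\imp H]$.
  \end{enumerate}
\end{definition}

A \emph{witness} is an affine map~$\omega$ that fixes the variables occurring
in~$g$ and replaces each integer variable by an integer form. The \emph{image} of
an implication is obtained by substituting $\omega(x)$ for~$x$. A \emph{subproof}
for a new constraint $[\A\imp f\ge0]$ is an elementary derivation that may use
the current constraints, the inequalities in~$\A$, and $f\le0$. If $f$ is an
integer form, it may use $f\le-1$. A subproof for a new restriction $x_i\in\Z$
has no additional premises, and $\omega(x)_i$ must then be an integer form.

\begin{definition}
  \label{def:certificate}
  A \emph{certificate} for (P) derives $\bot$ from the initial configuration by
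  elementary steps and the following rules:
  \begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
  \item \emph{Objective.} Lower $z$ to the value of a stated solution of~$\core$.
    If $z<\infty$, derive $g\le z$, or derive $[\A\imp\bot]$ from
    $[\A\imp g\ge z]$.
  \item \emph{Dimension extension and transfer.} Add a variable, or move a
    constraint from $\derived$ to~$\core$.
  \item \emph{Redundance.} While $\sigma$ is empty, derive a constraint~$C$,
    giving a witness and a subproof of the images of all implications in
    $\core\cup\derived\cup\{C\}$.
  \item \emph{Deletion.} While $\sigma$ is empty, delete a core constraint,
    showing how to recover it from the rest of the core by elementary steps or
    by~\textup{(R3)}.
  \item \emph{Tree exchange.} If $\derived=\emptyset$, replace $\sigma$ by a list
    of distinct variables with upper bounds in~$\core$.
  \item \emph{Dominance.} Derive a constraint, giving a witness and a subproof of
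    the images of all implications in~$\core$. The witness must add~$1$ to some
    variable of~$\sigma$ and fix all earlier ones.
  \end{enumerate}
  The \emph{length} of a certificate is its number of symbols, including all
  witnesses, multipliers, and subproofs, where each number counts as one symbol.
\end{definition}

Each of these steps is a special case of a rule in \cite[Sec.~3]{degh}, so our
upper bounds hold for every format that accepts at least these steps. We regard a
CNF formula as a binary program with zero objective and one inequality per
clause.

\begin{theorem}
  \label{thm:mip}
  Every program \textup{(P)} that is infeasible or has a finite optimum has a
  certificate of length $L^{O(1)}$ whose numbers have at most $2^{L^{O(1)}}$
  bits. If all variables of \textup{(P)} are binary, there is a certificate of
  length polynomial in the number of rows and columns of~$A$.
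\end{theorem}

\begin{theorem}
  \label{thm:cnf}
  Every unsatisfiable CNF formula with $n\ge2$ variables and $m$ clauses has
  certificates of length $(n+m)^{O(1)}$ of both of the following kinds:
  \begin{enumerate*}[label=\textup{(\alph*)}]
  \item with $O(n/\log n)$ new variables and no deletion;
  \item with deletion and no new variables.
  \end{enumerate*}
\end{theorem}

For comparison, we take the binary system of~\cite{bgmn} as formalized in
\cite[Sec.~3.1]{kt} and measure length in the same way.

\begin{theorem}
  \label{thm:binary}
  If all unsatisfiable CNF formulas have refutations of polynomial length in the
  binary system, with arbitrary coefficients, then $\NP=\coNP$.
\end{theorem}

\begin{corollary}
  \label{cor:recompile}
  Unless $\NP=\coNP$, there is no sound format, checkable in polynomial time, in
  which every program with a certificate of length~$s$ has a proof of bit size
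  $(s+L)^{O(1)}$. This remains true for certificates without new variables.
\end{corollary}

\begin{proof}
  By Thm.~\ref{thm:cnf}(b), such a format would have proofs of polynomial bit
  size for all unsatisfiable CNF formulas. \qed
\end{proof}

We use the following conventions throughout. Inequalities in integer variables
are scaled to integer forms, and $f>0$ abbreviates $qf\ge1$, where $q$ is the
least positive integer for which $qf$ is an integer form. An elementary
derivation stays correct if the same assumptions are added to all its lines. The
next lemma is proven in Sec.~\ref{sec:technical}. Its first part allows us to
aggregate strict inequalities as usual.

\begin{lemma}
  \label{lem:routine}
  The following operations take length polynomial in that of the constraints
  involved, and the first three are elementary:
  \begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
  \item \emph{Rounding.} If $f$ involves only integer variables, derive $f>0$
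    from $f\ge\gamma$ for a constant $\gamma>0$.
  \item \emph{Discharging.} If $H'$ involves only integer variables, derive
    $[\A\imp H]$ from $[\A\imp H']$ and $[\A\cup\{H'\}\imp H]$.
  \item \emph{Enumeration.} For an integer form~$f$, derive $[\A\imp H]$ from
    bounds on~$f$ and the constraints $[\A\cup\{f=e\}\imp H]$ for all
    integers~$e$ within these bounds.
  \item \emph{Definition by cases.} While $\sigma$ is empty, given an integer
    form~$f$ and affine functions $g_0,g_1$, add a variable~$y$ with
    $[f\le0\imp y=g_0]$ and $[f\ge1\imp y=g_1]$. If $g_0,g_1$ are integer forms,
    $y\in\Z$ can be required.
  \end{enumerate}
\end{lemma}

\section{Descent on Fractional Parts}
\label{sec:descent}

A CNF formula is unsatisfiable if the subcubes that falsify its clauses cover all
assignments. We treat such covers over a general alphabet, which will later save
variables. Condition (B1) below only has to be true; no derivation of it is
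assumed.

\begin{proposition}
  \label{prop:cover}
  Consider a configuration in which $\sigma$ is empty. Let $X_0,\dots,X_{k-1}$ be
  integer forms, let $\Sigma=\{0,\dots,Q-1\}$ with $Q\ge2$, and let
  $F_{r,j}\subseteq\Sigma$ for $1\le r\le m$ and $0\le j<k$. Suppose that:
  \begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=*]
  \item The boxes $F_{r,0}\times\dots\times F_{r,k-1}$ cover~$\Sigma^k$.
  \item There are elementary derivations of $0\le X_j\le Q-1$ for all~$j$ and,
    for each~$r$, of $\bot$ from the additional premises $[X_j=e\imp\bot]$, where
    $0\le j<k$ and $e\in\Sigma\setminus F_{r,j}$.
  \item There are $2k+2Q+4$ \emph{spare} integer variables, which occur neither
    in~$g$, nor in any~$X_j$, nor in any implication of the configuration.
  \end{enumerate}
  Then $\bot$ can be derived without dimension extension and deletion, in length
  polynomial in $k$, $m$, $Q$, and the lengths of the configuration and of the
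  derivations in~\textup{(B2)}.
\end{proposition}

The rest of this section proves the proposition.

\topic{A queue machine.}
We first describe a machine that guesses a word in~$\Sigma^k$ and checks, one box
after the other, that the word is not covered. It runs for $T=(m+2)k$ steps. We
write a time $t<T$ as $t=rk+j$ with \emph{round} $0\le r\le m+1$ and $0\le j<k$.
A \emph{state} $(h;d_0,\dots,d_{k-1})$ consists of $h\in\{0,1,2\}$ and a queue of
symbols $d_i\in\Sigma$.

A \emph{move} at time~$t$ is a pair $a=(\xi,s)\in\Sigma\times\{0,1\}$. It reads
the symbol~$e$ and writes the symbol~$e'$, where
\[
  e=\begin{cases}0,&r=0,\\ \xi,&r\ge1,\end{cases}
  \qquad
  e'=\begin{cases}\xi,&r\le m,\\ 0,&r=m+1.\end{cases}
\]
It also sets a flag $s'\in\{0,1\}$. In rounds $0$ and $m+1$, all moves are
available and $s'=0$. In a round $1\le r\le m$, call $a$ \emph{escaping} if $s=1$
or $\xi\notin F_{r,j}$. For $j<k-1$, all moves are available, and $s'=1$ exactly
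for the escaping ones. For $j=k-1$, only the escaping moves are available, and
$s'=0$. Let $M_t$ be the set of available moves, so that $1\le|M_t|\le2Q$.

Every available move may be applied to every state. With $\Delta=2d_0+h-2e-s$,
the next state is $(h';d_1,\dots,d_{k-1},e')$, where $h'=s'$ if $\Delta\le0$ and
$h'=s'+1$ otherwise. The move \emph{matches} if $\Delta=0$. A \emph{run} starts
in $(0;0,\dots,0)$ and applies one move from each of $M_0,\dots,M_{T-1}$.

\begin{lemma}
  \label{lem:mismatch}
  Every run contains a move that does not match.
\end{lemma}

\begin{proof}
  If all moves match, then $h\in\{0,1\}$ throughout, so $(d_0,h)=(e,s)$ at every
  step. Round~$0$ writes a word $(\xi_0,\dots,\xi_{k-1})$. Each round
  $1\le r\le m$ starts with $h=0$, reads this word, and writes it back. Its last
  move is escaping, so $\xi_j\notin F_{r,j}$ for some~$j$. This contradicts~(B1).
  \qed
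\end{proof}

\topic{Encoding all runs in one number.}
Set
\[
  D_t=2(2Q)^{T-t},\qquad B_0=D_0+1,\qquad B_{t+1}=B_t^{2Q+1}.
\]
Then $D_t<B_t$ for $0\le t\le T$. Define positive rationals backwards in time by
\[
  \Gamma_T=\frac1{B_T-1},\qquad
  \Gamma_t=\Gamma_{t+1}\sum_{a\in M_t}
    B_t^{-2e-s-1}\,B_{t+1}^{s'+1}\,B_{t+k}^{2e'}.
\]
A \emph{case} is a triple $G=(t,\bar h,\bar d)$ consisting of a time $t<T$ and
values of $h$ and~$d_0$. Together with a move $a\in M_t$, it determines $\Delta$
and~$h'$. Put $N_{G,a}=B_t^{2Q+\Delta}$ if $\Delta\le0$ and
$N_{G,a}=B_t^{\Delta-1}$ otherwise. Since $-2Q<\Delta\le2Q$, this is a positive
integer, and
\begin{equation}
  \label{eq:weights}
  N_{G,a}=B_{t+1}/B_t\ \text{ if $a$ matches},\qquad
  N_{G,a}\le B_{t+1}/B_t^2\ \text{ otherwise}.
\end{equation}
For either sign of~$\Delta$, we have
$B_t^{\Delta-1}B_{t+1}^{s'+1}=N_{G,a}B_{t+1}^{h'}$. Hence
\begin{equation}
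  \label{eq:recursion}
  \Gamma_t\,B_t^{\bar h+2\bar d}
  =\sum_{a\in M_t}N_{G,a}\,\Gamma_{t+1}\,B_{t+1}^{h'}\,B_{t+k}^{2e'}.
\end{equation}
Define the \emph{value} of a state at time~$t$ by
$\val_t(h;d)=\Gamma_tB_t^h\prod_{i<k}B_{t+i}^{2d_i}$. Multiplying
\eqref{eq:recursion} by $\prod_{1\le i<k}B_{t+i}^{2d_i}$ shows that the value of
a state is the sum of the values of its successors, weighted by the~$N_{G,a}$.

\begin{lemma}
  \label{lem:fraction}
  The fractional part of $\Gamma_0$ is less than $1/B_0$.
\end{lemma}

\begin{proof}
  The start state has value~$\Gamma_0$. Thus $\Gamma_0$ is the sum, over all
  runs, of the final value times the product of the weights along the run. The
  last round writes only zeros, so each final value has the form $B_T^h/(B_T-1)$
  and differs from $1/(B_T-1)$ by an integer. By Lem.~\ref{lem:mismatch}
  and~\eqref{eq:weights}, each product of weights is a positive integer of size
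  at most $B_T/B_0^2$. Therefore $\Gamma_0$ is an integer plus a nonnegative
  number that is at most
  \[
    (2Q)^T\,\frac{B_T}{B_0^2\,(B_T-1)}\le\frac{D_0}{B_0^2}<\frac1{B_0}.
  \]
  This proves the claim. \qed
\end{proof}

The certificate does not contain this argument. It uses only the resulting
inequality between constants, and this is the only place where (B1) enters.

\topic{Invariants.}
We name the spare variables $\tau$, $h$, $\delta$, $u$, $d_0,\dots,d_{k-1}$,
$y_0,\dots,y_{k-1}$, and $w_a$ for $a\in\Sigma\times\{0,1\}$, and we let $y_k$
denote the constant~$1$. They will describe a state at time~$\tau$ whose value
has its fractional part outside $[\delta/B_\tau,\,D_\tau/B_\tau]$. The choice
$\delta=1$ is permitted only for states that agree with the word
$(X_0,\dots,X_{k-1})$.

For a case~$G$ and $a\in M_t$, the linear function
\[
  v_{G,a}=\Gamma_{t+1}\,B_{t+1}^{h'}\,B_{t+k}^{2e'}\,y_1
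\]
will be the value of the successor under~$a$. Let $Z=B_{T+k}^{2Q}$, and let
$\bar w$ be an integer that bounds all $v_{G,a}$ for $y_1\le Z^{k-1}$. Put
$\hat X_t=X_{t\bmod k}$ for $k\le t<T$ and $\hat X_t=0$ for all other~$t$. We
identify $G$ with the assumptions $\tau=t$, $h=\bar h$, $d_0=\bar d$. The
\emph{invariants} are the following constraints, where $0\le t\le T$, $0\le i<k$,
$\bar h\in\{0,1,2\}$, and $\bar d\in\Sigma$:
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item $0\le\tau\le T$, \ $0\le h\le2$, \ $0\le\delta\le1$, \ $0\le d_i\le Q-1$,
  \ $1\le y_i\le Z^{k-i}$, \ $w_a\le\bar w$.
\item $[\tau=t,\,d_i=\bar d\imp y_i=B_{t+i}^{2\bar d}\,y_{i+1}]$, and
  $[\tau=t\imp d_i=0]$ if $t+i\ge T$.
\item $[\tau=t,\,h=\bar h\imp
  D_t/B_t<\Gamma_tB_t^{\bar h}\,y_0-u<1+\delta/B_t]$.
\item $[G\imp w_a\le v_{G,a}]$ for every case~$G$ and every move~$a$ available at
  its time.
\item $[\delta=1\imp h\le1]$ and $[\delta=1,\,\tau=t\imp d_i=\hat X_{t+i}]$.
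\item $[\delta=1,\,\tau=rk+j,\,h=0,\,X_{j'}=\xi\imp\bot]$ for $1\le r\le m$,
  $0\le j'<j<k$, and $\xi\in\Sigma\setminus F_{r,j'}$.
\end{enumerate}

We add the invariants one at a time by redundance, always with the witness that
sets
\[
  \tau=h=d_i=w_a=0,\qquad\delta=y_i=1,\qquad u=\lfloor\Gamma_0\rfloor-1.
\]
The image of each invariant has a false numerical assumption or a true numerical
conclusion. For (I3), this follows from $D_0<B_0$ and Lem.~\ref{lem:fraction}.
All other implications are unchanged by~(B3). We then transfer all derived
constraints to the core and install the list~$\sigma$ that starts with~$\tau$ and
continues with the~$w_a$. The required upper bounds are part of~(I1).

\topic{Dominance steps.}
Fix a case $G=(t,\bar h,\bar d)$ with $t=rk+j$ and a move $a=(\xi,s)\in M_t$. We
derive up to three constraints by dominance. The witnesses change only spare
variables, so only the images of the invariants need a subproof. An image whose
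assumptions contradict those of the new constraint is obtained by aggregation,
and we do not discuss such images further.

The first constraint says that $w_a$ is the integer part of~$v_{G,a}$:
\begin{equation}
  \label{eq:floor}
  [G\imp v_{G,a}-w_a<1].
\end{equation}
Its witness is $w_a\mapsto w_a+1$. The subproof may use $G$ and
$w_a+1\le v_{G,a}$. This gives the image of~(I4), and with $y_1\le Z^{k-1}$ it
gives $w_a+1\le\bar w$. No other invariant contains~$w_a$.

The second constraint bounds the fractional part from above:
\begin{equation}
  \label{eq:upper}
  [G\imp v_{G,a}-w_a\le D_{t+1}/B_{t+1}].
\end{equation}
With $\beta=B_{t+k}^{2e'}$, its witness performs the move:
\begin{gather*}
  \tau\mapsto\tau+1,\qquad h\mapsto h',\qquad
  (d_0,\dots,d_{k-1})\mapsto(d_1,\dots,d_{k-1},e'),\\
  y_i\mapsto\beta y_{i+1}\ \ (i<k),\qquad \delta\mapsto0,\qquad u\mapsto w_a,
  \qquad w_{a'}\mapsto0\ \text{ for all }a'.
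\end{gather*}
This map has integer coefficients and adds~$1$ to the first variable of~$\sigma$.
We check the invariants at time $t+1$. The image of (I1) follows from $t<T$ and
$1\le\beta\le Z$. For $i<k-1$, the images of (I2) are the constraints (I2) for
time~$t$ and index $i+1$, with the equation for~$y_{i+1}$ multiplied by~$\beta$.
For $i=k-1$, they read $\beta=B_{t+k}^{2e'}$ and, if $t+k\ge T$, $e'=0$. The
latter holds because then $r=m+1$. The image of (I3) reads
\[
  D_{t+1}/B_{t+1}<v_{G,a}-w_a<1,
\]
which follows from the negated conclusion of \eqref{eq:upper} and
from~\eqref{eq:floor}. The image of (I4) follows from $y_i\ge1$. Finally, (I5)
and (I6) are vacuous for $\delta=0$.

The third constraint is derived only if $(e,s)=(\bar d,\bar h)$. Then $a$ matches
and $h'=s'$. The constraint bounds the fractional part from below:
\begin{equation}
  \label{eq:lower}
  [G,\,\delta=1,\,X_j=\xi\imp v_{G,a}-w_a\ge1/B_{t+1}].
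\end{equation}
We use the previous witness, except that $\delta\mapsto1$ and $u\mapsto w_a-1$.
The invariants (I1), (I2), and (I4) are handled as before. The image of (I3) now
reads
\[
  D_{t+1}/B_{t+1}<v_{G,a}-w_a+1<1+1/B_{t+1}.
\]
The left inequality follows from (I4) and $D_{t+1}<B_{t+1}$, and the right one is
the negated conclusion of~\eqref{eq:lower}. In the image of (I5), we have
$h'\le1$, and the equations for $i<k-1$ are inherited from time~$t$. The last
equation is $e'=\hat X_{t+k}$, which reads $\xi=X_j$ for $r\le m$ and $0=0$ for
$r=m+1$. The image of (I6) is nontrivial only if $1\le r\le m$, $j<k-1$, and
$s'=0$. In this situation, $a$ is not escaping, so $\bar h=s=0$ and
$\xi\in F_{r,j}$. The constraints with $j'<j$ are therefore inherited from
time~$t$, and those with $j'=j$ follow from $X_j=\xi$.

\topic{The contradiction.}
We enumerate the values $t,\bar h,\bar d,\bar\delta$ of $\tau,h,d_0,\delta$. For
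each combination, we either reach $\bot$ directly or find an integer form~$W$ and
derive
\begin{equation}
  \label{eq:good}
  \bar\delta/B_t\le\Gamma_tB_t^{\bar h}\,y_0-W\le D_t/B_t.
\end{equation}
Together with (I3), this yields $0<W-u<1$, and hence $\bot$ by rounding.

If $t=T$, then (I2) gives $d_i=0$ for all~$i$, and so $y_0=1$. We take the
integer constant $W=(B_T^{\bar h}-1)/(B_T-1)$. The middle term of \eqref{eq:good}
equals $1/(B_T-1)$, which lies between $1/B_T$ and $2/B_T=D_T/B_T$.

If $t=rk+j<T$, let $G=(t,\bar h,\bar d)$ and $W=\sum_{a\in M_t}N_{G,a}w_a$. By
(I2), we have $y_0=B_t^{2\bar d}y_1$, so \eqref{eq:recursion} gives
\begin{equation}
  \label{eq:sum}
  \Gamma_tB_t^{\bar h}\,y_0-W=\sum_{a\in M_t}N_{G,a}\,(v_{G,a}-w_a).
\end{equation}
By \eqref{eq:weights} and~\eqref{eq:upper}, the right-hand side is at most
$2Q\,D_{t+1}/B_t=D_t/B_t$. By (I4), all its terms are nonnegative. This settles
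$\bar\delta=0$.

For $\bar\delta=1$, we also enumerate the value $\xi$ of~$X_j$. Invariant (I5)
gives~$\bot$ unless $\bar h\le1$ and $\bar d$ is the symbol read by the move
$a=(\xi,\bar h)$. If $a\in M_t$, then \eqref{eq:lower} applies, and by
\eqref{eq:weights} the term of~$a$ in \eqref{eq:sum} is at least $1/B_t$. This
proves~\eqref{eq:good}. If $a\notin M_t$, then $1\le r\le m$, $j=k-1$,
$\bar h=0$, and $\xi\in F_{r,k-1}$. Now (I6) and $X_{k-1}=\xi$ supply all
additional premises of (B2) for box~$r$, and we obtain~$\bot$.

\smallskip
Altogether, there are $O(TQ(k+Q))$ invariants, $O(TQ^2)$ dominance steps, and
$O(TQ^2)$ combinations in the final enumeration. Each subproof spends polynomial
length on each constraint of the configuration. This completes the proof of
Prop.~\ref{prop:cover}. The numbers that we introduced arise from small integers
by polynomially many arithmetic operations and roundings, so they have at most
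$2^{(kmQ)^{O(1)}}$ bits.

\section{Certificates for formulas and mixed-integer programs}
\label{sec:mip}

We now prove the three theorems of Sec.~\ref{sec:format}. The auxiliary lemmas
used here are stated and proven in Sec.~\ref{sec:auxiliary}.

\subsection{CNF Formulas}

\begin{proof}[of Thm.~\ref{thm:cnf}]
  Divide the variables into $k=\lceil n/\ell\rceil$ consecutive blocks of~$\ell$
  variables, the last one possibly shorter, and put $Q=2^\ell$. Let $X_j$ be the
  number whose binary digits are the variables of block~$j$. Let $F_{r,j}$
  consist of the values whose digits falsify all literals of clause~$r$ in this
  block, ignoring unused digits. Condition (B1) holds because the formula is
  unsatisfiable. For (B2), we enumerate the assignments of each block separately
  and derive that each literal of clause~$r$ is at most~$0$. Aggregation with the
  clause gives~$\bot$.

  For (a), take $\ell=\max\{1,\lfloor\frac12\log_2n\rfloor\}$. We add
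  $2k+2Q+4=O(n/\log n)$ variables, declare them integer by redundance with the
  witness that sets them to zero, and apply Prop.~\ref{prop:cover}.

  For (b), formulas with $n<10^4$ are refuted by enumeration in bounded length.
  Otherwise, we apply Lem.~\ref{lem:free}. It stores each triple of binary
  variables as a point $(\theta,\theta^2)$ with $0\le\theta\le7$ and turns the
  third variable into a spare one. Take $\ell=9$. A full block consists of three
  triples, and $X_j=\theta_1+8\theta_2+64\theta_3$ is still an integer form; the
  last block is analogous. For (B2), enumeration within each block yields all
  assumptions of the implication that now represents clause~$r$, and we discharge
  them. Since $\lfloor n/3\rfloor\ge2\lceil n/9\rceil+1028$, condition (B3)
  holds, and Prop.~\ref{prop:cover} applies. \qed
\end{proof}

\subsection{Unbounded and Continuous Variables}

For a general MIP, we let a Boolean circuit compute dual multipliers from the
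values of the integer variables. The correctness of this circuit amounts to the
unsatisfiability of a CNF formula. Prop.~\ref{prop:cover} certifies it, so no LP
algorithm has to be analyzed inside the proof system.

\begin{proof}[of Thm.~\ref{thm:mip}]
  If (P) has a finite optimum, it has an optimal solution of polynomial encoding
  length~\cite[Ch.~4]{ccz}. We use it to set~$z$ and put $f_0=z-c^Tx$. If (P) is
  infeasible, we put $f_0=1$. In both cases, we can derive $f_0\ge0$, and
  $f_0\le0$ leads to~$\bot$ under any assumptions. The set
  $S=\{x:Ax\le b,\ f_0(x)>0\}$ contains no point of $\Z^p\times\R^{n-p}$.

  \topic{Binary digits.}
  Lem.~\ref{lem:bounded} provides integer forms $t_1,\dots,t_d$ such that no
  point of~$S$ makes all of them integral. It also provides bounds
  $0\le t_i\le2^q-1$ with $q=L^{O(1)}$, which we derive by aggregation. For
  $j=q-1,\dots,0$, define by cases a binary variable $\xi_{i,j}$ that equals~$1$
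  if and only if $t_i-\sum_{j'>j}2^{j'}\xi_{i,j'}\ge2^j$. One split per digit
  shows $0\le t_i-\sum_{j'\ge j}2^{j'}\xi_{i,j'}\le2^j-1$. In the end, we obtain
  $t_i=\sum_j2^j\xi_{i,j}$.

  \topic{Multipliers.}
  We list the following affine functions of $(x,\xi)$ as \emph{rows} $f_i$,
  $i\in I$, each scaled to have integer coefficients:
  \begin{itemize}
  \item the two \emph{strict} rows $f_0$ and~$1$;
  \item the entries of $b-Ax$ and the functions $\pm(t_i-\sum_j2^j\xi_{i,j})$;
  \item for each digit~$\zeta$, the \emph{conditional} rows $-\zeta$ and
    $\zeta-1$.
  \end{itemize}
  The row $-\zeta$ is \emph{active} if $\zeta=0$, the row $\zeta-1$ is active if
  $\zeta=1$, and all other rows are always active. Fix an assignment of the
  digits. No real point makes the active rows nonnegative and the strict rows
  positive. By Motzkin's transposition theorem, there are integers
  $\lambda_i\ge0$, zero on inactive rows and positive on some strict row, such
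  that $\sum_i\lambda_if_i$ is the zero function.

  Such multipliers can be found in polynomial time by linear
  programming~\cite{schrijver}. Hence a Boolean circuit of size $L^{O(1)}$
  computes their binary digits~$\lambda_{i,j}$ from~$\xi$. For a conditional row,
  we let each $\lambda_{i,j}$ be the output of a conjunction with the literal
  that expresses activity. This does not change its value.

  We extend the circuit by a test. Write $f_i=\sum_ya_{i,y}\,y$, where $y$ ranges
  over the variables in $(x,\xi)$ and the constant~$1$. For each~$y$, the test
  checks
  \begin{equation}
    \label{eq:dual}
    \sum_{i,j}a_{i,y}\,2^j\lambda_{i,j}=0.
  \end{equation}
  To this end, it expands the coefficients in binary, adds up the positive and
  the negative terms separately with full adders, and compares the two sums digit
  by digit. Let $o$ be the conjunction of all comparisons. Then \eqref{eq:dual}
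  is a linear combination of \emph{local equations}: the identities
  $\beta_1+\beta_2+\beta_3=\beta_4+2\beta_5$ of the full adders and the
  equalities of compared wires. We introduce a binary variable for each wire by
  Lem.~\ref{lem:routine}(d) and derive the clauses that describe the gates. Under
  the assumption $o=1$, the local equations follow by small enumerations.

  \topic{Products.}
  As in the reformulation-linearization technique~\cite{sa}, we multiply these
  equations by~$y$. For each wire~$\beta$, define by cases a continuous variable
  $\lift{\beta y}$ that equals~$0$ if $\beta=0$ and $y$ if $\beta=1$. A local
  equation is homogeneous and involves at most five wires. By enumerating their
  values, we derive the same equation with each $\beta$ replaced by
  $\lift{\beta y}$. Thus we obtain \eqref{eq:dual} with $\lift{\lambda_{i,j}y}$
  in place of~$\lambda_{i,j}$. Put $\lift{\beta f_i}=\sum_ya_{i,y}\lift{\beta y}$.
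  Summing over~$y$ gives
  \[
    \Big[\,o=1\imp\sum_{i,j}2^j\lift{\lambda_{i,j}f_i}=0\,\Big].
  \]
  A split on $\lambda_{i,j}$ shows $\lift{\lambda_{i,j}f_i}\ge0$: the term equals
  $0$ or~$f_i$, and in the second case the row is active. So all terms vanish if
  $o=1$. For a strict row, the assumptions $o=1$ and $\lambda_{i,j}=1$ therefore
  give $f_i\le0$ and hence~$\bot$. We thus derive the clauses
  $o+\lambda_{i,j}\le1$ for both strict rows and all~$j$.

  \topic{Conclusion.}
  On every input, the circuit yields $o=1$ and $\lambda_{i,j}=1$ for some digit
  of a strict row. The clauses derived above are thus unsatisfiable. We add spare
  variables and apply Prop.~\ref{prop:cover} with $Q=2$ and the wires as the
  forms~$X_j$, as in the proof of Thm.~\ref{thm:cnf}(a). The certificate has
  length $L^{O(1)}$, and all its numbers, apart from those of
  Sec.~\ref{sec:descent}, have polynomial size. The sharper statement for binary
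  programs is proven in Sec.~\ref{sec:technical}. \qed
\end{proof}

\subsection{Comparison with the Binary System}

Over binary variables, large coefficients can be eliminated. We adapt the
argument that Dadush and Tiwari~\cite{dt} gave for branching trees, which rests
on the decomposition of Frank and Tardos~\cite{ft}.

\begin{proof}[of Thm.~\ref{thm:binary}]
  In the binary system, a constraint is an inequality $f\ge0$ for an integer
  form~$f$, and its negation is $-f-1\ge0$. Every rule, including a change of the
  order, is justified by cutting-plane derivations. Their premises and goals
  arise from constraints by negation and by substituting literals or constants
  for variables~\cite[Sec.~3.1]{kt}. The soundness proof in~\cite{bgmn} uses only
  that the premises imply the goals on binary points. It therefore remains valid
  if constraints are replaced by arbitrary Boolean functions.

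  Let a list $(v_1,\dots,v_q)$ of integer forms represent the Boolean function
  that is true if $(v_1(x),\dots,v_q(x))$ is lexicographically nonnegative. Its
  negation is represented by $(-v_1,\dots,-v_{q-1},-v_q-1)$, and substitutions
  act on each entry. Call the list \emph{adequate} for~$f$ if
  $f=\sum_j\lambda_jv_j$ with $\lambda_j>0$, $\lambda_q=1$, and
  \begin{equation}
    \label{eq:adequate}
    \Big|\sum_{i>j}\lambda_iv_i\Big|\le\lambda_j/4
    \quad\text{on the unit cube, for all } j<q.
  \end{equation}
  Lem.~\ref{lem:expansion} gives an adequate list whose bit size is polynomial in
  the number of variables. Substitutions map the cube into itself and commute
  with negation, and the lemma leaves a slack of~$1$ in~\eqref{eq:adequate}. So
  this list stays adequate under any sequence of negations and substitutions.

  Given a refutation of polynomial length, we drop the multipliers and replace
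  every constraint and every line of a derivation by such a list. Input clauses
  are kept as lists with one entry. The result has polynomial bit size. It
  remains to check in polynomial time that each cutting-plane step, and each
  identification of a line with a premise, a goal, or~$\bot$, is correct for the
  represented functions. In each instance, the at most two premises and the
  negated conclusion are inequalities $f_i\ge0$ that have no common \emph{real}
  solution in the cube. We have to show, using only adequate lists
  $(v_{i,1},\dots,v_{i,q_i})$, that the represented functions have no common
  binary solution.

  The test keeps indices~$j_i$, initially~$1$, and the polytope $R$ of all points
  of the cube with $v_{i,j}=0$ for $j<j_i$ and $v_{i,j_i}\ge0$, for all~$i$. It
  accepts if $R=\emptyset$. Otherwise, it increases some index $j_i<q_i$ with
  $\max_Rv_{i,j_i}<1$, and it rejects if there is none. A common binary solution
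  never leaves~$R$, so the test is sound. It solves polynomially many LPs.

  To see that it accepts, choose $\mu_i\ge0$ by Farkas' lemma such that
  $\sum_i\mu_if_i<0$ on the cube, and suppose that $R\ne\emptyset$. If $j_i=q_i$,
  then $f_i\ge0$ on~$R$. Hence some $i$ has $\mu_i>0$ and $j_i<q_i$. Among these,
  let $i^*$ maximize $\mu_i\lambda_{i,j_i}$, and call the maximum~$\Lambda$.
  By~\eqref{eq:adequate}, we have $f_i\ge\lambda_{i,j_i}(v_{i,j_i}-1/4)$ on~$R$
  whenever $j_i<q_i$. Consequently,
  \[
    0>\sum_i\mu_if_i\ge\Lambda\,v_{i^*,j_{i^*}}-\tfrac34\Lambda
    \quad\text{on } R,
  \]
  so $j_{i^*}$ can be increased. The test thus never rejects, and
  unsatisfiability is in~$\NP$. \qed
\end{proof}

\section{Outlook}
\label{sec:outlook}

In the system of~\cite{degh}, the whole difficulty of a MIP can be moved from the
number of steps into the digits of the coefficients. Our certificates are not
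meant to be checked in practice. They show that step counts say little about
verification effort in this system. They also show that lower bound methods which
are insensitive to coefficients cannot be extended to it, not even for CNF
formulas without dimension extension.

We leave three questions open:
\begin{enumerate*}[label=(\alph*)]
\item Can the length be bounded by a polynomial in the number of rows and columns
  for all MIPs, as it can for binary programs?
\item Can dimension extension be avoided for inputs other than CNF formulas?
\item Is dominance needed for a polynomial length bound?
\end{enumerate*}
Our proof relies on dominance in~\eqref{eq:floor}, where one step takes the
integer part of a number with exponentially many bits. We know neither how to do
without this step nor how to prove that it is necessary.

\appendix

\section{Auxiliary Results and Technical Proofs}

This appendix contains the three lemmas used in Sec.~\ref{sec:mip}, followed by
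the two postponed proofs.

\subsection{Auxiliary Results}
\label{sec:auxiliary}

The first lemma clears a third of the variables of a CNF formula. Group the
variables into $\lfloor n/3\rfloor$ consecutive triples. An \emph{encoding} of a
triple consists of a set $S$ of integer points, a decoding map from $S$ onto
$\{0,1\}^3$, and a system $P_\ell$ of linear inequalities for each of its six
literals~$\ell$. We require that a point of~$S$ satisfies $P_\ell$ if and only if
its decoding falsifies~$\ell$. The at most two remaining variables stay binary,
and $P_\ell$ is $\ell\le0$ for their literals. A clause is \emph{represented} by
the implication $[\bigcup_\ell P_\ell\imp\bot]$, where $\ell$ ranges over its
literals.

\begin{lemma}
  \label{lem:free}
  From the initial configuration of a CNF formula, one can reach the following
  configuration in polynomial length, without dimension extension and with
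  $\sigma$ empty. In each triple, the third variable occurs only in its
  integrality restriction. The first two are confined by constantly many
  constraints to $\{(\theta,\theta^2):\theta=0,\dots,7\}$, and such a point is
  decoded as the binary digits of~$\theta$. Every clause is represented in the
  core.
\end{lemma}

\begin{proof}
  We express that a triple~$x$ lies in $S\subseteq\Z^3$ by the bounds
  $-101\le x_i\le101$ and by \emph{exclusions} $[x=\pi\imp\bot]$ for all other
  integer points~$\pi$ within these bounds. These are constantly many
  constraints.

  If two sets of constraints follow from each other by elementary derivations,
  given the rest of the core, we can replace one by the other: we derive and
  transfer the new constraints and delete the old ones. In this way, we first
  pass to the encoding with $S=\{0,1\}^3$ in which $P_\ell$ is $\ell\le0$. We
  then modify one triple at a time by two operations.

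  The first operation keeps $S$ and the decoding and exchanges the
  systems~$P_\ell$. The old and the new representation of a clause follow from
  each other by enumerating the points of~$S$.

  The second operation keeps the systems~$P_\ell$ and replaces $S$ by a disjoint
  set~$S'$ within the bounds. It requires that the $P_\ell$ also form an encoding
  with~$S'$. For each $\pi\in S'$, we delete the exclusion of~$\pi$. This is
  justified by redundance, with the witness that sets the triple to a point
  $\pi'\in S$ with the same decoding. Indeed, $\pi'$ satisfies all bounds and
  exclusions. Moreover, $\pi$ and $\pi'$ satisfy the same systems~$P_\ell$, so
  the image of each clause follows from the clause itself and $x=\pi$.
  Afterwards, we add and transfer the exclusion of each point of~$S$, by the same
  argument with a witness into~$S'$.

  We use the second operation to pass to $S'=\{-100,100\}^3$, decoded by signs.
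  Let $S''=\{(\theta,\theta^2,101):\theta=0,\dots,7\}$, decoded by the digits
  of~$\theta$. All 16 points of $S'\cup S''$ are vertices of their convex hull.
  Those of $S''$ lie on a parabola in the face $x_3=101$. For a sign
  vector~$\varsigma$, the point $100\varsigma$ is the unique maximizer of
  $\varsigma^Tx$, because this function is at most $157$ on~$S''$. By the first
  operation, we may therefore let $P_\ell$ describe the convex hull of those
  points of $S'\cup S''$ whose decoding falsifies~$\ell$. The second operation
  then takes us to~$S''$.

  Finally, we derive and transfer $x_3=101$, and replace $x_3$ by $101$ in all
  other implications. The two inequalities that make up $x_3=101$ are then
  deleted by redundance with the witness $x_3\mapsto101$. \qed
\end{proof}

The next lemma is the standard step of factoring out the recession cone.

\begin{lemma}
  \label{lem:bounded}
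  Let $f_0$ be a rational affine function, and suppose that
  $S=\{x:Ax\le b,\ f_0(x)>0\}$ contains no point of $\Z^p\times\R^{n-p}$. Then
  there are integer forms $t_1,\dots,t_d$ with $0\le d\le p$ and an integer~$q$
  such that $0\le t_i\le2^q-1$ on $\bar S=\{x:Ax\le b,\ f_0(x)\ge0\}$ and no
  point of~$S$ makes all $t_i$ integral. Both $q$ and the encoding lengths of
  the~$t_i$ are polynomial in the encoding length of $(A,b,f_0)$.
\end{lemma}

\begin{proof}
  If $\bar S=\emptyset$, take $d=0$. Otherwise, let $K$ be the recession cone
  of~$\bar S$, and note that $S+K\subseteq S$. Let $K'$ be the projection of~$K$
  to the first $p$ coordinates and $V$ its linear span. By the Hermite normal
  form, there is an integer matrix $U$ of polynomial encoding length with
  kernel~$V$ and $U\Z^p=\Z^d$; see~\cite{schrijver}. Write $x'$ for the first $p$
  coordinates of~$x$. The entries of $Ux'$ vanish on~$K$. Their minima and maxima
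  over~$\bar S$ are thus finite and of polynomial encoding length. Adding
  suitable integer constants gives the~$t_i$ and their bounds.

  Suppose that $x\in S$ and $Ux'\in\Z^d$. Then $x'+v\in\Z^p$ for some $v\in V$.
  Let $\rho$ be an integer vector in the relative interior of the rational
  cone~$K'$. For a large integer~$N$, we have $v+N\rho\in K'$. So $S$ contains a
  point whose first $p$ coordinates are $x'+v+N\rho\in\Z^p$, a contradiction.
  \qed
\end{proof}

The last lemma is a variant of the decomposition in~\cite{ft}. Its final
multiplier is~$1$, so that one decomposition serves both an inequality and its
negation; compare the substitution sequences of~\cite{dt}.

\begin{lemma}
  \label{lem:expansion}
  Every integer form $f$ in $n$ variables can be written as
  $f=\sum_{j=1}^q\lambda_jv_j$ with $q\le n+2$, integer forms $v_j$ of encoding
  length $n^{O(1)}$, and positive integers~$\lambda_j$, such that $\lambda_q=1$
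  and $|\sum_{i>j}\lambda_iv_i|+1\le\lambda_j/4$ on $[0,1]^n$ for all $j<q$.
\end{lemma}

\begin{proof}
  Let $\nu=n+1$, $N=(16\nu)^\nu$, and $\Theta=16\nu^2N$. We identify affine
  functions with vectors in~$\R^\nu$ and use the maximum norm. For
  $\varphi\ne0$, Dirichlet's theorem gives an integer $1\le r\le N$ and
  $v\in\Z^\nu$ with $\|r\varphi/\|\varphi\|-v\|\le1/(16\nu)$. With
  $\mu=\|\varphi\|/r$, we get $\|v\|\le N$ and
  $\|\varphi-\mu v\|\le\mu/(16\nu)$. The vector $\varphi-\mu v$ has smaller
  support than~$\varphi$, since the entries that are zero or of largest absolute
  value are approximated exactly.

  Start with $\varphi_1=f$, and set $\varphi_{j+1}=\varphi_j-\mu_jv_j$ in this
  way as long as $\|\varphi_j\|\ge\Theta N$. Then $\mu_j\ge\Theta$, and the
  process stops at an index $q\le\nu+1$. Put $\lambda_j=\lceil\mu_j\rceil$ for
  $j<q$ and $v_q=f-\sum_{j<q}\lambda_jv_j$. This is an integer vector of norm at
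  most $\Theta N+\nu N$. For $j<q$, the vector
  \[
    \sum_{i>j}\lambda_iv_i=\varphi_{j+1}-\sum_{i\le j}(\lambda_i-\mu_i)v_i
  \]
  has norm at most $\mu_j/(16\nu)+\nu N$. On the cube, the corresponding function
  is therefore bounded in absolute value by $\mu_j/16+\nu^2N\le\mu_j/8$. As also
  $1\le\mu_j/8$, the claim follows. \qed
\end{proof}

\subsection{Technical Proofs}
\label{sec:technical}

\subsubsection{Proof of Lem.~\ref{lem:routine} (Routine Operations)}

For (a), split on the integer form~$qf$. The branch $qf\le0$ contradicts
$f\ge\gamma$, so the conclusion follows there by~(E2). For (b), write $H'$ as
$f\ge1$ and split on~$f$. The branch $f\le0$ contradicts $[\A\imp H']$. For (c),
derive $[\A\cup\{f\ge e\}\imp H]$ for decreasing~$e$. Above the upper bound, the
assumptions are contradictory, and each further value takes one split. At the
lower bound, apply~(b).

For (d), add the variable~$y$ and, if desired, derive $y\in\Z$ by redundance with
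the witness $y\mapsto0$. Then derive the two implications with assumption $f\le0$
using $y\mapsto g_0$, and the two with assumption $f\ge1$ using $y\mapsto g_1$.
In each subproof, the defining implications with the same assumption become
trivial, and those with the opposite assumption are vacuous. No other implication
contains~$y$. \qed

\subsubsection{Proof of Thm.~\ref{thm:mip} (Binary Programs)}

If (P) is feasible, we set $z$ to the optimal value and derive $z-c^Tx>0$ by a
split and~(R1). Together with the rows of~(P), this gives a system of
inequalities $f\ge0$ with integer forms~$f$ that has no binary solution. If (P)
is infeasible, its rows already form such a system.

Decompose each $f$ as in Lem.~\ref{lem:expansion}. Under the assumptions
$v_1=\dots=v_{j-1}=0$, aggregation with the variable bounds yields $v_j\ge-1/4$,
and rounding yields $v_j\ge0$. Choose an integer $R\ge2$ of size $n^{O(1)}$ that
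exceeds all $|v_j|$ on the cube, and put $\tilde f=\sum_jR^{q-j}v_j$. We split on
$v_1,v_2,\dots$ in turn. In the branch $v_j\ge1$, the inequality $\tilde f\ge0$
follows by aggregation with the bounds. In the other branch, $v_j=0$ and we
continue. If all $v_j$ vanish, then $\tilde f=0$. This derives $\tilde f\ge0$ in
length $n^{O(1)}$.

On binary points, both $f\ge0$ and $\tilde f\ge0$ say that $(v_1,\dots,v_q)$ is
lexicographically nonnegative. The inequalities $\tilde f\ge0$ therefore form an
infeasible binary program whose encoding length is polynomial in the number of
rows and columns of~$A$. We refute it by the derivation in Sec.~\ref{sec:mip}.
Its witnesses change only new variables, so it remains valid in the presence of
the original constraints and objective. \qed

\end{document}
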